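# Dimension-Adaptive Accuracy Certificates on Arbitrary Convex Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the subgradients of a convex function lie near an unknown low-dimensional subspace, near optimality can be certified with few oracle calls. Gladin (2026) proved this on a Euclidean ball. We give a deterministic method for every compact convex domain and every norm. The geometry enters its oracle bound through one sequence of constants, defined by martingales in the domain. On any domain of diameter $D$, slopes of norm at most $G$ within distance $c\varepsilon/(D\sqrt k)$ of a $k$-dimensional space require $O(k\log(2+\sqrt k\,DG/\varepsilon))$ calls and $O(k)$ stored cuts. The factor $\sqrt k$ in this tolerance is the price of not knowing the subspace: without it, a simplex can require $2^{\Omega(k^{1/5})}$ calls. On $\ell_p$ balls, $1<p<\infty$, the method allows residuals of any size and is optimal up to a factor depending only on $p$. In the Euclidean case it removes a logarithmic factor from both the oracle and the storage bounds for approximately low-dimensional slopes.

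## 1 Introduction

An accuracy certificate tells an optimization method when it may stop. It averages the inequalities supplied by a subgradient oracle and produces a feasible point together with a bound on that point's error (Nemirovski et al., 2010). For standard cutting-plane methods, the number of calls needed for a certificate is proportional to the ambient dimension $d$, up to logarithms.

Gladin (2026, Theorem 6) replaces $d$ by a dimension found during the run. His method works on a Euclidean ball of radius $R$, with $\delta$-subgradients of norm at most $G$. It enlarges an orthonormal basis whenever a slope is farther than $\tau$ from the current span. With $m$ enlargements, it certifies accuracy $\delta+R\tau+\zeta$ in $O(m\log(2+mRG/\zeta))$ calls and stores $O(dm+m^2)$ numbers. If the slopes are within $\tau/2$ of a $k$-dimensional space, then $m=O(k(1+\log(G/\tau)))$, so the oracle bound contains two logarithms. The construction relies on orthogonal projections and on the symmetry of the ball.

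This paper asks: *on which domains can a method exploit an unknown approximate subspace, and how large may the residuals be?* Adaptation turns out to be possible on every domain, while the tolerable residual depends sharply on the geometry. Our method builds no basis. It minimizes a volumetric potential in which the metric is chosen by maximization and paid for by a Bellman function of the domain.

**Contributions.**

- We prove one oracle and storage bound for all compact convex domains and all norms (Theorem 3). The method is given no subspace, rank, residual size, or Lipschitz constant.
- On $\ell_p$ balls, we determine the oracle complexity, up to a factor depending on $p$, for every sequence of approximation errors (Theorem 5).
- We show that the Euclidean residual tolerance fails on general domains, even for randomized methods that receive function values (Theorem 6).
- When the best $k$-dimensional approximation error decays as $k^{-\gamma}$, $\gamma>1/2$, we show that the worst-case complexity over all domains is $\Theta(\varepsilon^{-2/(2\gamma-1)})$ (Corollary 7).

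The table gives the orders of the bounds for accuracy $\delta+\varepsilon$ when the slopes are within $\eta$ of a $k$-dimensional space. Here $r=\max\{2,p\}$.

| Domain | Residual allowed | Oracle calls | Stored numbers |
|---|---|---|---|
| Euclidean ball (Gladin, 2026) | $\eta\le\frac{\varepsilon}{4R}$ | $k\log(2+\frac{RG}\varepsilon)\log(2+\frac{kRG}\varepsilon)$ | $dk\log(2+\frac{RG}\varepsilon)$ |
| Subset of a Euclidean ball | any | $k\log(2+\frac{RG}{\sqrt k\varepsilon})+(\frac{R\eta}\varepsilon)^2$ | $d(k+(\frac{R\eta}\varepsilon)^2)$ |
| Subset of an $\ell_p$ or Schatten-$p$ ball | any | $k\log(2+\frac{RG}{k^{1/r}\varepsilon})+(\frac{R\eta}\varepsilon)^r$ | $d(k+(\frac{R\eta}\varepsilon)^r)$ |
| Any domain and norm | $\eta\le\frac{c\varepsilon}{D\sqrt k}$ | $k\log(2+\frac{\sqrt kDG}\varepsilon)$ | $dk$ |

We count oracle calls and the numbers retained between calls. We claim no bound on the time or workspace used to select a query.

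**Relation to prior work.** The closest result is that of Gladin (2026), from which we take the oracle model and the doubling of a capacity parameter. Certificates with inexact oracles are developed by Gladin et al. (2025). On the Euclidean ball, Obozov and Gasnikov (2026) attain the optimal count $1+d\log(1+R^2G^2/(d\varepsilon^2))$ with quadratic work per iteration, and leave open whether their certificate closes within that count. Halbey et al. (2026) certify on arbitrary domains with $O(d\log(2dDG/\varepsilon))$ first-order calls. Neither bound reflects low-dimensional slope structure. Bullins et al. (2026) treat general domains through sequential fat-shattering dimensions, with logarithmic losses and a slope set known in advance.

Unknown low-rank structure in online learning is studied by Hazan et al. (2016). DeVore et al. (2013) find a loss of about $\sqrt k$ for greedy reduced bases in Banach spaces. Theorem 6 shows that, in optimization, no algorithm avoids such a loss.

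Our potential derives from the volumetric barrier (Vaidya, 1996) and its regularized form (Lee et al., 2015). The comparison of two centers through their midpoint recalls the inscribed-ellipsoid method (Tarasov et al., 1988). Cut aggregation comes from bundle methods (Kiwiel, 1983). Turning a martingale inequality into a special function is the method of Pisier (1975) and Burkholder (1981), which Foster et al. (2018) use to design online algorithms. Here that function prices the metric of a cutting-plane method.

**Notation.** We write $\|\cdot\|$ for an arbitrary norm on $\mathbb R^d$, $\|\cdot\|_*$ for its dual, and $\|\cdot\|_p$ for the $\ell_p$ norm. The letter $\Sigma$ denotes a positive semidefinite $d\times d$ matrix, and $\Delta_P$ is the simplex of weights on a finite set $P$. Logarithms are natural unless a base is shown. Implied constants are absolute unless they carry a subscript.

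## 2 The problem and the domain constants

Let $X\subset\mathbb R^d$ be compact and convex, with nonempty interior and diameter $D$ in $\|\cdot\|$. Let $F:X\to\mathbb R$ be convex with finite infimum $F_*$, and fix $\varepsilon>0$. A query $x_i\in\operatorname{int}X$ returns a slope $g_i$ and an error $\delta_i\in[0,\delta]$ such that
$$F(z)\ge F(x_i)+\langle g_i,z-x_i\rangle-\delta_i\qquad(z\in X).$$
Function values are not used.

**Records and certificates.** A *record* is a tuple $(x_i,g_i,b_i,\delta_i)$, with $x_i\in X$ and $\delta_i\in[0,\delta]$, whose *slack* $s_i(z)=b_i-\langle g_i,z\rangle$ satisfies
$$F(x_i)-F(z)\le s_i(z)+\delta_i\qquad(z\in X).$$
An oracle answer gives a record with $b_i=\langle g_i,x_i\rangle$. By convexity of $F$, a convex combination of records is a record. Hence, for a set $P$ of records and $\alpha\in\Delta_P$, the point $\bar x^\alpha=\sum_i\alpha_ix_i$ satisfies
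$$F(\bar x^\alpha)-F_*\le C(\alpha):=\sum_i\alpha_i\delta_i+\max_{z\in X}\sum_i\alpha_is_i(z).$$

The minimax theorem gives
$$\operatorname{res}(P):=\min_{\alpha\in\Delta_P}\max_{z\in X}\sum_i\alpha_is_i(z)=\max_{z\in X}\min_{i\in P}s_i(z).$$
If $\operatorname{res}(P)\le\varepsilon$, the minimizing weights have $C(\alpha)\le\delta+\varepsilon$. Otherwise all slacks exceed $\varepsilon$ at some interior point of $X$. That point belongs to the *localizer*
$$X_P=\{z\in X:\ s_i(z)\ge\varepsilon\text{ for all }i\in P\},\qquad X_\varnothing=X.$$

**Approximate low-dimensional structure.** We describe the slopes by their approximation errors in every dimension.

**Assumption 1.** There are numbers $\eta_0\ge\eta_1\ge\dots\ge0$ and subspaces $U_k$ with $\dim U_k\le k$ such that every slope returned during the run is within $\|\cdot\|_*$-distance $\eta_k$ of $U_k$.

The subspaces need not be nested, and the method knows neither them nor the numbers $\eta_k$. Convex combinations of the slopes satisfy the same bounds.

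**The domain constants.** For an integer $q\ge1$, put
$$\Theta_q(\Sigma)=\max\Big\{\Big(\frac1q\sum_{j=1}^q\|z_j\|^2\Big)^{1/2}:\ \sum_{j=1}^qz_jz_j^\top\preceq\Sigma\Big\}.$$
This measures the average length, in the given norm, of $q$ conjugate axes of the ellipsoid associated with $\Sigma$.

A *marked martingale from $x$* consists of an $X$-valued martingale $M_0=x,M_1,\dots,M_n$ on a finite probability space and an arbitrary random set of times $\mathcal T\subseteq\{1,\dots,n\}$. Write
$$[M]_{\mathcal T}=\sum_{t\in\mathcal T}(M_t-M_{t-1})(M_t-M_{t-1})^\top,$$
and define
$$\omega_q=\sup\frac{\mathbb E\,\Theta_q([M]_{\mathcal T})}{1+\mathbb E|\mathcal T|/q},\tag{1}$$
where the supremum is over all marked martingales from all points of $X$.

**Lemma 1.** *For every domain and norm, $0<\omega_q\le D\sqrt q$. Suppose in addition that $X\subseteq\{x:\|x\|\le R\}$.*

1. *For the $\ell_p$ norm, $1<p<\infty$, we have $\omega_q\le\max\{p-1,\frac1{p-1}\}\,Rq^{-1/r}$, where $r=\max\{2,p\}$.*
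2. *For the Schatten-$p$ norm, $1<p<\infty$, we have $\omega_q=O_p(Rq^{-1/r})$.*
3. *For the $\ell_1$ norm and $d\ge3$, we have $\omega_q\le eR(\log d)/\sqrt q$.*

See Appendix A.2 for the proof.

## 3 A cutting-plane method on an arbitrary domain

**A price for the metric.** Set $\theta=1/50$ and
$$B_q(x,\Sigma)=\theta\,\sup\,\mathbb E\Big[\frac q{\omega_q}\,\Theta_q\big(\Sigma+[M]_{\mathcal T}\big)-|\mathcal T|\Big],$$
with the supremum over marked martingales from $x$. This function depends only on the domain and the norm.

**Lemma 2.** *The function $B_q(\cdot,\Sigma)$ is concave on $X$, and*
$$0\le B_q(x,\Sigma)-\theta q\,\Theta_q(\Sigma)/\omega_q\le\theta q.\tag{2}$$
*Whenever $x\pm h\in X$,*
$$B_q(x-h,\Sigma)+B_q(x+h,\Sigma+hh^\top)\le2B_q(x,\Sigma)+\theta.\tag{3}$$

See Appendix A.3 for the proof. Inequality (3) says that a displacement can be added to the metric for a fixed small fee.

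**The potential.** For $x\in X_P$ and $J\subseteq P$, define
$$\phi(x;J,\Sigma)=\frac12\log\det\Big(I+\sum_{i\in J}\frac{\Sigma^{1/2}g_ig_i^\top\Sigma^{1/2}}{s_i(x)^2}\Big),$$
$$V_q(x;J,\Sigma)=\phi(x;J,\Sigma)-\theta|J|-B_q(x,\Sigma).$$
We maximize over the metric and over at most $q$ records, and then minimize over the localizer:
$$W_{P,q}(x)=\sup_{J\subseteq P,\ |J|\le q,\ \Sigma\succeq0}V_q(x;J,\Sigma),\qquad\Phi(P,q)=\inf_{x\in X_P}W_{P,q}(x).$$
The function $W_{P,q}$ is finite and convex (Appendix B.1).

**The method.** Algorithm 1 queries an approximate minimizer of $W_{P,q}$. A cut that fails to raise the potential shows that the capacity $q$ is too small. When the archive is full, all but at most $q$ records are merged into one.

> **Algorithm 1.** Input: $X$, the norm, and $\varepsilon$. Start with $P=\varnothing$ and $q=1$, and repeat:
>
> 1. Choose $x\in X_P\cap\operatorname{int}X$ with $W_{P,q}(x)\le\Phi(P,q)+\frac1{400}$. Query $x$, and let $P^+$ be $P$ with the new record added.
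> 2. If $\operatorname{res}(P^+)\le\varepsilon$, return $(\bar x^\alpha,C(\alpha))$ for weights $\alpha$ attaining $\operatorname{res}(P^+)$.
> 3. If $\Phi(P^+,q)<\Phi(P,q)+\frac1{400}$, double $q$. In either case set $P\leftarrow P^+$.
> 4. If $|P|=10^4q$, compress the archive:
>    - Let $y$ maximize $\sum_{i\in P}\log(s_i(y)-\varepsilon)$ over $X_P$.
>    - Choose $J\subseteq P$ with $|J|\le q$ and $\Sigma$ such that $V_q(y;J,\Sigma)\ge\Phi(P,q)-1$.
>    - Replace the records outside $J$ by their convex combination with weights proportional to $1/(s_i(y)-\varepsilon)$.

**Theorem 3.** *Let $c=10^{-8}$. Under Assumption 1, let $m\ge1$ be any integer with $\omega_m\eta_m\le c\varepsilon$. Algorithm 1 returns a point and a certificate with*
$$F(\bar x^\alpha)-F_*\le C(\alpha)\le\delta+\varepsilon,$$
*and*
$$N_{\rm oracle}=O\Big(\sum_{k=0}^{m-1}\log\Big(2+\frac{\omega_m\eta_k}\varepsilon\Big)\Big).\tag{4}$$
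*It retains $O(m)$ records, that is, $O(dm)$ real numbers.*

Appendix B contains the proof. The algorithm does not know $m$, so the bounds hold for the best admissible choice. We have not optimized the constants.

**Slopes near one subspace.** The bounds in the table follow by taking two approximation levels.

**Corollary 4.** *Suppose the returned slopes satisfy $\|g_i\|_*\le G$ and are within $\eta\le G$ of a space of dimension $k\ge1$.*

*(a) On any domain, if $\eta\le c\varepsilon/(D\sqrt k)$, the method retains $O(k)$ records and*
$$N_{\rm oracle}=O\big(k\log(2+\sqrt k\,DG/\varepsilon)\big).$$

*(b) If $\omega_q\le\Lambda q^{-1/r}$ for all $q$, as in each numbered case of Lemma 1, the method retains $O_r(k+(\Lambda\eta/\varepsilon)^r)$ records and*
$$N_{\rm oracle}=O_r\Big(k\log\Big(2+\frac{\Lambda G}{k^{1/r}\varepsilon}\Big)+\Big(\frac{\Lambda\eta}\varepsilon\Big)^r\Big).$$

*Proof.* Put $\eta_j=G$ for $j<k$ and $\eta_j=\eta$ for $j\ge k$. Apply Theorem 3 with $m=k$ in (a), and with $m=\max\{k,\lceil(\Lambda\eta/(c\varepsilon))^r\rceil\}$ in (b). Each term of (4) with index at least $k$ is at most $\log3$. ∎

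If the unit ball of the norm is $X-X$, then $D=1$ and $\|g\|_*$ is the range of $\langle g,\cdot\rangle$ on $X$. Part (a) is then affine invariant. On $\ell_p$ balls, part (b) says that a cutting-plane cost for the subspace and a mirror-descent cost for the residual simply add.

For comparison with Gladin (2026, Theorem 6), take a Euclidean ball and $\varepsilon=R\tau+\zeta$. Making $m$ discoveries under his rule places all slopes within $\tau$ of an $m$-dimensional space. For any run with that property, part (b) gives $O(m\log(2+RG/(\sqrt m\,\varepsilon)))$ calls, even if $\zeta=0$. If the slopes are within $\sqrt k\,\varepsilon/R$ of a $k$-dimensional space, $m$ can be replaced by $k$.

## 4 Lower bounds

The lower bounds allow randomized methods that know the numbers $\eta_k$ and receive exact values and subgradients at points of $X$. Such a method need only output an $\varepsilon$-optimal point of $X$ with probability at least $2/3$. No certificate is required.

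**Optimality on $\ell_p$ balls.** Fix $1<p<\infty$, $R>0$, and a nonincreasing sequence $(\eta_k)$. With $r=\max\{2,p\}$, let $m_\varepsilon$ be the least $m\ge1$ such that $R\eta_m\le m^{1/r}\varepsilon$, and set
$$\Gamma=\sum_{k=0}^{m_\varepsilon-1}\log\Big(2+\frac{R\eta_k}{m_\varepsilon^{1/r}\varepsilon}\Big).$$

**Theorem 5.** *On the $\ell_p$ ball of radius $R$, under Assumption 1, Algorithm 1 makes $O_p(\Gamma)$ calls. In sufficiently large dimension, every method needs at least $c_p\Gamma-1$ calls on some such instance, where $c_p>0$ depends only on $p$. The lower bound holds even if the subspaces $U_k$ are known.*

See Appendix C.1 for the proof. On these domains, not knowing the subspaces costs only a constant factor.

**The price of an unknown subspace.** If the subspace is known, each slope can be replaced by its nearest point in that subspace. This raises the oracle error by at most $D\eta$. Corollary 4(a) then certifies accuracy $\delta+D\eta+\varepsilon$ on any domain, with no factor $\sqrt k$ on the residual. The next theorem rules out such a guarantee for an unknown subspace.

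**Theorem 6.** *Let $T\ge1$ be an integer and $d=(4T^2)^T$. Equip $X=\{x\in\mathbb R^d:x\ge0,\ \sum_jx_j\le1\}$ with the $\ell_1$ norm. There is a family of convex functions on $X$ on which every method needs at least $T$ calls. For each function, the slopes have $\ell_\infty$ norm at most $2\varepsilon$ and span at most $T$ dimensions. For every $1\le k\le T$, they lie within $\ell_\infty$ distance*
$$\frac{24\,\varepsilon}{\sqrt k}\,\Big\lceil\log_2\frac{4T}k\Big\rceil^{5/2}\tag{5}$$
*of a space of dimension at most $k$.*

See Appendix C.2 for the proof. For every integer $L\ge2$, a residual of size $24L^{5/2}\varepsilon/\sqrt k$ can therefore force $k2^{L-2}$ calls. This has three consequences.

- A residual equal to any fixed fraction of $\varepsilon$ can force $2^{\Omega(k^{1/5})}$ calls.
- Taking $2^L\asymp\log^2k$ shows that the tolerance in Corollary 4(a) is optimal up to a factor $O((\log\log k)^{5/2})$.
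- For that choice, $\log d=O(k\log^3k)$. Hence the term $(R\eta/\varepsilon)^2\log^2d$ in the $\ell_1$ case of Corollary 4(b) cannot have a smaller power of $\log d$.

Under polynomial decay, the upper and lower bounds agree without logarithmic factors.

**Corollary 7.** *Let $\eta_k=G(k+1)^{-\gamma}$ with $\gamma>1/2$. As $DG/\varepsilon\to\infty$, the worst-case oracle complexity over all norms and all domains of diameter $D$ is*
$$\Theta_\gamma\big((DG/\varepsilon)^{2/(2\gamma-1)}\big),$$
*and Algorithm 1 attains it.*

See Appendix C.3 for the proof. On the Euclidean ball, Theorem 5 gives the exponent $2/(2\gamma+1)$ instead. The bounds of Gladin (2026) give the exponent $1/\gamma$ there, with two additional logarithms.

## 5 Discussion

Dimension-adaptive certification needs neither orthogonal projections nor a symmetric domain. The geometry matters through the constants $\omega_q$, which decrease as $q^{-1/2}$ on a Euclidean ball and grow at most as $q^{1/2}$ in general. Both exponents appear in matching lower bounds.

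Two questions remain. First, Algorithm 1 is an oracle-complexity construction. It evaluates a Bellman function and maximizes over subsets of records, whereas Gladin's method has been implemented. We do not prove that the same guarantees can be attained in polynomial time. Second, for exact rank $k$ on a general domain, Corollary 4(a) has $\sqrt k$ inside the logarithm. It matches the classical lower bound $\Omega(k\log(DG/\varepsilon))$ for a cube when $DG/\varepsilon$ is at least a fixed positive power of $k$. We do not settle coarser accuracies.

## References

- N. Alon, T. Lee, A. Shraibman, S. Vempala. The approximate rank of a matrix and its algorithmic applications. *STOC*, 2013.
- G. Braun, C. Guzmán, S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Trans. Inform. Theory* 63, 2017.
- B. Bullins, C. Guzmán, D. Martínez-Rubio, M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.
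- D. L. Burkholder. A geometrical characterization of Banach spaces in which martingale difference sequences are unconditional. *Ann. Probab.* 9, 1981.
- D. L. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158, 1988.
- R. DeVore. Deterministic constructions of compressed sensing matrices. *J. Complexity* 23, 2007.
- R. DeVore, G. Petrova, P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.* 37, 2013.
- D. Foster, A. Rakhlin, K. Sridharan. Online learning: sufficient statistics and the Burkholder method. *COLT*, 2018.
- E. Gladin. Dimension-adaptive accuracy certificates for convex optimization. arXiv:2610.11448, 2026.
- E. Gladin, A. Gasnikov, P. Dvurechensky. Accuracy certificates for convex minimization with inexact oracle. *J. Optim. Theory Appl.* 204, 2025.
- J. Halbey, K. Welzel, S. Pokutta. Logarithmic oracle complexity for convex minimization with linear oracles. arXiv:2612.41315, 2026.
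- E. Hazan, T. Koren, R. Livni, Y. Mansour. Online learning with low rank experts. *COLT*, 2016.
- T. Hytönen, J. van Neerven, M. Veraar, L. Weis. *Analysis in Banach Spaces*, volumes I and II. Springer, 2016 and 2017.
- K. C. Kiwiel. An aggregate subgradient method for nonsmooth convex minimization. *Math. Program.* 27, 1983.
- Y. T. Lee, A. Sidford, S. C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. *FOCS*, 2015.
- A. Nemirovski, S. Onn, U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.* 35, 2010.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- M. Obozov, A. Gasnikov. Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288, 2026.
- G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.* 20, 1975.
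- S. P. Tarasov, L. G. Khachiyan, I. I. Erlikh. The method of inscribed ellipsoids. *Soviet Math. Dokl.* 37, 1988.
- P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Math. Program.* 73, 1996.

# Appendices

## A The domain constants and the Bellman function

### A.1 Elementary properties

By definition, $\Theta_q$ is monotone in $\Sigma$, and $\Theta_q(a^2\Sigma)=a\Theta_q(\Sigma)$ for $a\ge0$.

It is also subadditive. Suppose $ZZ^\top\preceq\Sigma_1+\Sigma_2$, where $Z$ has $q$ columns. Then $Z=[\Sigma_1^{1/2}\ \ \Sigma_2^{1/2}]\,Y$ for a matrix $Y$ of spectral norm at most one. Splitting $Y$ into two blocks gives $Z=Z_1+Z_2$ with $Z_iZ_i^\top\preceq\Sigma_i$. The triangle inequality yields
$$\Theta_q(\Sigma_1+\Sigma_2)\le\Theta_q(\Sigma_1)+\Theta_q(\Sigma_2).\tag{6}$$

Discarding the shortest $z_j$ shows that $\Theta_q$ is nonincreasing in $q$. Appending a zero vector shows that $\sqrt q\,\Theta_q$ is nondecreasing. Substitution in (1) gives
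$$\sqrt q\,\omega_q\text{ is nondecreasing},\qquad\omega_q/q\text{ is nonincreasing}.\tag{7}$$

### A.2 Proof of Lemma 1

A single nontrivial marked step shows that $\omega_q>0$. If $zz^\top\preceq[M]_{\mathcal T}$ and $\|g\|_*\le1$, then $\langle g,z\rangle^2\le D^2|\mathcal T|$. Therefore
$$\Theta_q([M]_{\mathcal T})\le D\sqrt{|\mathcal T|}\le D\sqrt q\,(1+|\mathcal T|/q),$$
which proves the general bound.

**The $\ell_p$ norm.** If $\sum_jz_jz_j^\top\preceq\Sigma$, then $\sum_jz_{ji}^2\le\Sigma_{ii}$ for every coordinate $i$. Use Minkowski's inequality for $p\le2$, and $\|\cdot\|_p\le\|\cdot\|_2$ for $p\ge2$. Together with the power-mean inequality, this gives
$$\Big(\frac1q\sum_j\|z_j\|_p^2\Big)^{1/2}\le q^{-1/r}\Big(\sum_j\|z_j\|_p^r\Big)^{1/r}\le q^{-1/r}\Big(\sum_i\Sigma_{ii}^{p/2}\Big)^{1/p}.$$
The square-function inequality of Burkholder (1988) states that a real martingale $f_0,\dots,f_n$ satisfies
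$$\mathbb E\Big(f_0^2+\sum_t(f_t-f_{t-1})^2\Big)^{p/2}\le\kappa_p^p\,\mathbb E|f_n|^p,\qquad\kappa_p=\max\Big\{p-1,\frac1{p-1}\Big\}.$$
Apply it to each coordinate of $M$ and sum. Jensen's inequality gives $\mathbb E\,\Theta_q([M]_{\mathcal T})\le\kappa_pRq^{-1/r}$.

**The $\ell_1$ norm.** Take $p=1+1/\log d$. Then $\|z\|_p\le\|z\|_1\le e\|z\|_p$, $r=2$, and $\kappa_p=\log d$, so the previous bound applies.

**The Schatten norms.** Let $\xi_j$ be independent uniform signs. We use three standard facts (Hytönen et al., 2016, 2017), all with constants depending only on $p$.

- The Schatten-$p$ class has cotype $r$: $(\sum_j\|z_j\|^r)^{1/r}\le C_p\,\mathbb E\|\sum_j\xi_jz_j\|$.
- Because the cotype is finite, this sign average is equivalent to the corresponding Gaussian average.
- The class has the UMD property: for every martingale and every fixed choice of signs, $\mathbb E\|\sum_t\pm(M_t-M_{t-1})\|^2\le C_p^2\,\mathbb E\|M_n-M_0\|^2$.

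The expected norm of a centered Gaussian vector is monotone in its covariance. The first two facts therefore give, on each path,
$$\Theta_q([M]_{\mathcal T})\le O_p(q^{-1/r})\ \mathbb E_\xi\Big\|\sum_t\xi_t(M_t-M_{t-1})\Big\|.$$
By the third fact, the last factor has expectation $O_p(R)$. ∎

### A.3 Proof of Lemma 2

The constant martingale with no marks gives the lower bound in (2). By (6) and (1), every marked martingale satisfies
$$\mathbb E\,\frac q{\omega_q}\Theta_q(\Sigma+[M]_{\mathcal T})\le\frac q{\omega_q}\Theta_q(\Sigma)+q+\mathbb E|\mathcal T|,$$
which gives the upper bound.

Let $x=\lambda x'+(1-\lambda)x''$. Move from $x$ to $x'$ or $x''$ with probabilities $\lambda$ and $1-\lambda$. Continue with arbitrary marked martingales from those points, padded with unmarked constant steps to equal length. Leaving the first step unmarked and taking suprema proves concavity.

Now move to $x\pm h$ with equal probabilities, and mark the first step only on the branch $x+h$. The same argument gives
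$$B_q(x,\Sigma)\ge\tfrac12B_q(x-h,\Sigma)+\tfrac12\big(B_q(x+h,\Sigma+hh^\top)-\theta\big),$$
which is (3). ∎

## B Proof of the oracle and storage bounds

We first show that each cut raises the potential unless the capacity is exhausted. We then bound the losses from doubling and compression. Assumption 1 is used only at the end, to bound the capacity and the potential.

### B.1 Reduced pairs

Fix $x\in X_P$ and a pair $(J,\Sigma)$ with $J\subseteq P$ and $|J|\le q$. Put
$$v_i=\frac{\Sigma^{1/2}g_i}{s_i(x)},\qquad K=\sum_{i\in J}v_iv_i^\top,\qquad\ell_i=v_i^\top(I+K)^{-1}v_i\in[0,1)\quad(i\in J).$$
Expansion in principal minors gives
$$\det(I+K)=\sum_{S\subseteq J}\det\big(g_i^\top\Sigma g_j\big)_{i,j\in S}\ \prod_{i\in S}s_i(x)^{-2}.$$
Thus $\phi$ is nondecreasing in $\Sigma$. As a function of the variables $-\log s_i$, it is convex and nondecreasing, with partial derivatives $\ell_i$. It follows that $\phi$ is convex in $x$ and that, wherever the slacks in $J$ are positive,
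$$\phi(z;J,\Sigma)\ge\phi(x;J,\Sigma)-\sum_{i\in J}\ell_i\log\frac{s_i(z)}{s_i(x)}.\tag{8}$$

Call the pair *reduced at $x$* if $\Theta_q(\Sigma)\le400\,\omega_q$ and $\ell_i\ge\theta$ for all $i\in J$.

**Lemma 8.** *The supremum defining $W_{P,q}(x)$ may be restricted to pairs that are reduced at $x$.*

*Proof.* Suppose $\nu=\Theta_q(\Sigma)/\omega_q>400$, and replace $\Sigma$ by $\Sigma/\nu^2$. Since $K$ has rank at most $q$, this lowers $\phi$ by at most $q\log\nu$. By (2), it lowers $B_q$ by at least $\theta q(\nu-2)\ge q\log\nu$. Hence $V_q$ does not decrease.

Next, removing an index with $\ell_i<\theta$ changes $V_q$ by $\frac12\log(1-\ell_i)+\theta>0$. Repeat until no such index remains. ∎

The matrices with $\Theta_q(\Sigma)\le400\,\omega_q$ form a bounded set, so $W_{P,q}$ is bounded above on $X_P$. The pair $(\varnothing,0)$ gives $W_{P,q}\ge-\theta q$. As a supremum of convex functions, $W_{P,q}$ is convex. Whenever $X_P$ meets $\operatorname{int}X$, convexity shows that the infimum is approached in $\operatorname{int}X$. Step 1 is therefore well defined.

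### B.2 Progress from one cut

**Lemma 9.** *Suppose a call does not end the run, and no pair reduced at a point of $X_P$ has $|J|=q$. Then $\Phi(P^+,q)\ge\Phi(P,q)+\frac1{400}$.*

*Proof.* Let $x$ be the query and give the new record index $0$. Fix $z\in X_{P^+}\subseteq X_P$, and put
$$y=\frac{x+z}2\in X_P,\qquad h=\frac{z-x}2.$$
Let $(J,\Sigma)$, with $J\subseteq P$, be reduced at $y$, with scores $\ell_i$. We claim that
$$W_{P,q}(x)+W_{P^+,q}(z)\ge2V_q(y;J,\Sigma)+\frac1{200}.\tag{9}$$

For $i\in J$, set $t_i=\langle g_i,h\rangle/s_i(y)$. Then $s_i(x)=(1+t_i)s_i(y)$ and $s_i(z)=(1-t_i)s_i(y)$, so $|t_i|<1$. Two applications of (8) give
$$\phi(x;J,\Sigma)+\phi(z;J,\Sigma)-2\phi(y;J,\Sigma)\ge-\sum_{i\in J}\ell_i\log(1-t_i^2)\ge\theta\|t\|_2^2.\tag{10}$$

*Case 1: $\|t\|_2\ge1/2$.* Use the pair $(J,\Sigma)$ at both $x$ and $z$. Then (10) and concavity of $B_q$ give (9), because $\theta/4=1/200$.

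*Case 2: $\|t\|_2<1/2$.* Use $(J,\Sigma)$ at $x$. At $z$, use $J'=J\cup\{0\}$ and $\Sigma'=\Sigma+hh^\top$, which is allowed since $|J|<q$.

Because $hh^\top\preceq\Sigma'$, we can write $h=\Sigma'^{1/2}f$ with $\|f\|_2\le1$. Put $v_i'=\Sigma'^{1/2}g_i/s_i(z)$ and $K'=\sum_{i\in J}v_i'v_i'^\top$. The new slack is $s_0(z)=-2\langle g_0,h\rangle$, so
$$\langle v_0',f\rangle^2=\frac14,\qquad f^\top(I+K')f\le1+\sum_{i\in J}\frac{t_i^2}{(1-t_i)^2}\le2.$$
By Cauchy–Schwarz, $v_0'^\top(I+K')^{-1}v_0'\ge1/8$. The rank-one determinant formula and monotonicity in $\Sigma$ yield
$$\phi(z;J',\Sigma')\ge\phi(z;J,\Sigma)+\tfrac12\log\tfrac98.$$
Combine this with (10) and with (3) at $y$. The extra index costs $\theta$, and (3) costs another $\theta$. Since $\frac12\log\frac98-2\theta>\frac1{200}$, inequality (9) follows.

Take the supremum over reduced pairs in (9). Its right side becomes at least $2\Phi(P,q)+\frac1{200}$. Since $W_{P,q}(x)\le\Phi(P,q)+\frac1{400}$ and $z$ was arbitrary, the lemma follows. ∎

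Without the hypothesis on $|J|$, we still have $\Phi(P^+,q)\ge\Phi(P,q)$, because the localizer shrinks and more pairs become available.

### B.3 Losses from doubling and compression

**Lemma 10.** *Doubling the capacity from $q$ to $2q$ lowers $\Phi$ by at most $23q$. Compression at capacity $q$ lowers $\Phi$ by at most $11q$ and preserves $\operatorname{res}(P)>\varepsilon$.*

*Proof.* Let $(J,\Sigma)$ be reduced at $x$ for capacity $q$. By Appendix A.1, $\Theta_{2q}(\Sigma)/\omega_{2q}\le400\sqrt2$. Thus (2) gives
$$B_{2q}(x,\Sigma)\le2\theta q(400\sqrt2+1)\le23q.$$
Since $B_q\ge0$, Lemma 8 implies $W_{P,2q}\ge W_{P,q}-23q$.

For compression, recall that $\operatorname{res}(P)>\varepsilon$. Hence the point $y$ in Step 4 exists and all its slacks exceed $\varepsilon$. The same is then true of the merged slack at $y$. Put
$$\rho_i(z)=\frac{s_i(z)-\varepsilon}{s_i(y)-\varepsilon}.$$
First-order optimality of $y$ gives $\sum_{i\in P}\rho_i(z)\le|P|=10^4q$ for every $z\in X$.

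Let $z$ belong to the new localizer. The merged record gives $\sum_{i\in P\setminus J}\rho_i(z)\ge0$. The numbers $\rho_i(z)$, $i\in J$, are therefore nonnegative with sum at most $10^4q$. Moreover, $s_i(z)/s_i(y)\le1+\rho_i(z)$. By (8), $|J|\le q$, and concavity of the logarithm,
$$\phi(y;J,\Sigma)-\phi(z;J,\Sigma)\le\sum_{i\in J}\log(1+\rho_i(z))\le q\log(1+10^4).$$
Also $B_q(z,\Sigma)\le B_q(y,\Sigma)+\theta q$ by (2). Consequently
$$V_q(z;J,\Sigma)\ge\Phi(P,q)-1-q\log(1+10^4)-\theta q\ge\Phi(P,q)-11q.$$
The pair $(J,\Sigma)$ remains available after compression, which proves the claim. ∎

### B.4 Proof of Theorem 3

Let $q_*$ be the power of two in $[200m,400m)$, and put $A=3.2\cdot10^6$.

**Step 1: eigenvalue tails.** Let $q\le q_*$, and let $(J,\Sigma)$ be reduced at a point of $X_P$. For $1\le k\le q$, Appendix A.1 gives
$$\Theta_k(\Sigma)\le400\sqrt{q/k}\;\omega_q\le400\sqrt{q_*/k}\;\omega_{q_*}\le A\sqrt{m/k}\;\omega_m.$$

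Choose Euclidean orthonormal vectors $f_1,\dots,f_d$ greedily, each maximizing $\|\Sigma^{1/2}f\|$ among unit vectors orthogonal to its predecessors. The vectors $z_i=\Sigma^{1/2}f_i$ have nonincreasing norms and satisfy $\sum_iz_iz_i^\top=\Sigma$. Thus every Euclidean unit vector $f$ orthogonal to all $f_i$ with $i<k$ satisfies $\|\Sigma^{1/2}f\|\le\Theta_k(\Sigma)$.

For $j\ge0$, let $E=\Sigma^{1/2}U_j+\operatorname{span}\{f_i:i<k\}$, so that $\dim E\le j+k-1$. Write a retained slope as $g=u+e$, with $u\in U_j$ and $\|e\|_*\le\eta_j$. For a Euclidean unit vector $f\perp E$,
$$\langle\Sigma^{1/2}g,f\rangle=\langle e,\Sigma^{1/2}f\rangle\le\eta_j\Theta_k(\Sigma).$$
All slacks are at least $\varepsilon$, so each $v_i$ is within Euclidean distance $\eta_j\Theta_k(\Sigma)/\varepsilon$ of $E$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $K$, padded with zeros. Their tail is at most the trace of $K$ on $E^\perp$, so
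$$\sum_{i\ge j+k}\sigma_i\le qA^2\,\frac mk\Big(\frac{\omega_m\eta_j}\varepsilon\Big)^2.\tag{11}$$

**Step 2: the capacity never exceeds $q_*$.** Suppose $q=q_*$, and take $j=k=m$ in (11). Since $Ac<1/10$,
$$\theta|J|\le\sum_{i\in J}\ell_i=\sum_i\frac{\sigma_i}{1+\sigma_i}<2m+\frac{q_*}{100}\le\theta q_*.$$
No reduced pair has $|J|=q_*$, so Lemma 9 shows that the algorithm never doubles this capacity. It therefore holds at most $10^4q_*=O(m)$ records, each consisting of $2d+2$ numbers.

**Step 3: the potential is bounded.** Take $j=k-1$ in (11). The $k$ eigenvalues with indices $2k-1,\dots,3k-2$ are all at least $\sigma_{3k-2}$, and $q<400m$. Hence
$$\sqrt{\sigma_{3k-2}}\le20A\,\frac mk\,\frac{\omega_m\eta_{k-1}}\varepsilon\qquad(1\le k\le q).$$
The rank of $K$ is at most $q$. Grouping the eigenvalues in triples gives
$$V_q\le\phi\le3\sum_{k=1}^{400m}\Big[\log\Big(1+\frac{20Am}k\Big)+\log\Big(1+\frac{\omega_m\eta_{k-1}}\varepsilon\Big)\Big].$$
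The first logarithms sum to $O(m)$, because $\sum_{k=1}^n\log(n/k)\le n$. The second logarithm is at most $c$ when $k>m$. By Lemma 8, $\Phi(P,q)$ is bounded by the right side of (4) throughout the run.

**Step 4: counting calls.** Consider $\Xi=\Phi(P,q)-|P|/800$, which is initially at least $-\theta$.

- A nonfinal call without doubling raises $\Xi$ by at least $1/800$.
- A call followed by doubling from $q$ changes $\Xi$ by at least $1/800-24q$, by Lemma 10.
- Compression reduces $|P|$ by at least $9998q$. Since $9998/800>11$, it does not lower $\Xi$.

The capacities that get doubled sum to less than $q_*$. After $N$ nonfinal calls, therefore,
$$N/800\le\Phi(P,q)+\theta+24q_*.$$
Step 3 now proves termination and (4). The stopping test gives $C(\alpha)\le\delta+\varepsilon$. ∎

## C Proofs of the lower bounds

### C.1 Proof of Theorem 5

For the upper bound, apply Theorem 3 and Lemma 1 with $m$ equal to $m_\varepsilon$ times a sufficiently large integer depending on $p$. The terms of (4) with $k<m_\varepsilon$ sum to $O_p(\Gamma)$. The others sum to $O_p(m_\varepsilon)$, and $\Gamma\ge m_\varepsilon\log2$.

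The lower bound adapts the nested intervals of Nemirovski and Yudin (1983) and the string-guessing argument of Braun et al. (2017) to coordinates of unequal scale.

**Step 1: parameters.** Write $m=m_\varepsilon$ and $a_k=R\eta_k/(m^{1/r}\varepsilon)$, and let $n=\max\{1,\lfloor m/18^r\rfloor\}$. For $1\le j\le n$, put
$$L_j=\big\lfloor\log_9\max\{1,\ R\eta_{j-1}/(n^{1/r}\varepsilon)\}\big\rfloor,\qquad H=\sum_jL_j.$$

If $m\ge18^r$, minimality of $m$ gives $a_k\ge1/2$ for $k<m$. Hence
$$L_j\ge\tfrac12\log_9(18a_{j-1})\ge\tfrac12\log_9(2+a_{j-1}).$$
The first $n$ terms make up at least a fraction $n/m$ of $\Gamma$, so $H=\Omega_p(\Gamma)$. If $m<18^r$, then $\Gamma\le18^r\log(2+a_0)=O_p(1+L_1)$. In both cases it suffices to show that $H/2$ calls are necessary, and we may assume $H\ge1$.

We use vectors $u_j,y_j$, $1\le j\le n$, such that $\|u_j\|_*=1$, $\langle u_i,y_j\rangle=\mathbf 1[i=j]$, and
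$$\Big\|\sum_j\beta_jy_j\Big\|_p\le n^{1/r}\max_j|\beta_j|.$$
For $p\ge2$, take coordinate vectors. For $p<2$, index $2^n$ coordinates by sign patterns and let $\chi_j$ be the vector of $j$th signs. Take $y_j=2^{-n/p}\chi_j$ and $u_j=2^{-n(1-1/p)}\chi_j$. Then $\|\sum_j\beta_jy_j\|_p\le\|\beta\|_2$, as required.

**Step 2: the functions.** Draw independent uniform signs $\xi_{jl}$, $1\le l\le L_j$. Set
$$\lambda_{jl}=4\varepsilon\,9^{L_j-1}3^{1-l},\qquad c_{jl}=\sum_{i\le l}\xi_{ji}\lambda_{ji},\qquad e_{jl}(x)=c_{j,l-1}-\eta_{j-1}\langle u_j,x\rangle,$$
and define
$$f_{jl}=3^{1-l}\big(\xi_{jl}e_{jl}+\lambda_{jl}/2\big),\qquad\bar f_{jl}=3^{1-l}\big(|e_{jl}|+\lambda_{jl}/2\big).$$
Let $F=\max_{j,l}f_{jl}$. The oracle returns the slope of the lexicographically first active piece. Assumption 1 holds with $U_k=\operatorname{span}\{u_j:j\le k\}$.

Since $|c_{jL_j}|\le\varepsilon9^{L_j}$, the point $x_*=\sum_j(c_{jL_j}/\eta_{j-1})y_j$ lies in the ball. Since $\sum_{i>l}\lambda_{ji}\le\lambda_{jl}/2$, every piece is nonpositive at $x_*$. Thus $F_*\le0$.

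The majorant $\bar f_{jl}\ge f_{jl}$ depends only on the signs $\xi_{ji}$ with $i<l$, and $\bar f_{jl}\ge2\varepsilon$ everywhere. Moreover, $|e_{j,l+1}|\le|e_{jl}|+\lambda_{jl}$ gives
$$\bar f_{j,l+1}\le3^{-l}\big(|e_{jl}|+\tfrac76\lambda_{jl}\big)<\bar f_{jl}.$$

**Step 3: revealing the signs.** Fix the method's random choices. At a query $x$, consider the first hidden sign of each $j$. Reveal the one with the largest $\bar f_{jl}(x)$, breaking ties by the smallest $j$. Call it a *hit* if $\xi_{jl}$ equals the sign of $e_{jl}(x)$, with $\operatorname{sign}0=1$. Repeat until a hit occurs or no hidden sign remains.

At a hit, $f_{jl}(x)=\bar f_{jl}(x)\ge2\varepsilon$. Every piece that is still hidden is either smaller at $x$, or equal and lexicographically later. The revealed signs therefore determine the oracle's answer. Conditionally on the past, each revealed sign is a hit with probability $1/2$.

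Treat the output after $N$ calls as one more query. If it is $\varepsilon$-optimal, it produces no hit. All $H$ signs have then been revealed with at most $N$ hits. For $N<H/2$, this event has probability at most $1/2$. Averaging over the method's random choices completes the proof. ∎

### C.2 Proof of Theorem 6

**Step 1: a hard family.** We use the classical device of hiding later affine pieces behind small offsets (Nemirovski and Yudin, 1983). Index the coordinates by words of length $T$ over an alphabet of size $4T^2$, and draw a uniform word $w$. Let $S_t$ be the set of words that agree with $w$ in their first $t$ letters, and write $x(S)=\sum_{j\in S}x_j$. Define
$$F(x)=2\varepsilon\max_{1\le t\le T}\Big\{-x(S_t)-\frac t{2T}\Big\}.$$
The oracle returns the slope $-2\varepsilon\mathbf 1_{S_t}$ of the first active piece. Evaluation at the vertex $w$ gives $F_*\le-2\varepsilon(1+\frac1{2T})$.

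Fix the random choices of a method making $T-1$ calls, and regard its output as query number $T$. Run it against a truncated oracle that answers query $i$ using only the pieces $t\le i$. The $i$th query $x^i$ then depends only on the first $i-1$ letters of $w$, so $\mathbb E\,x^i(S_i)\le1/(4T^2)$. By Markov's inequality and a union bound, with probability at least $1/2$,
$$x^i(S_i)<\frac1{2T}\qquad(1\le i\le T).$$

On this event, piece $i$ strictly exceeds every later piece at $x^i$. The truncated and true runs therefore coincide, and
$$F(x^T)-F_*>2\varepsilon\Big(-\frac1{2T}-\frac12+1+\frac1{2T}\Big)=\varepsilon.$$
Hence $T-1$ calls cannot give success probability $2/3$ on every member of the family.

**Step 2: the slopes have low approximate rank.** Triangular matrices of ones are known to have small approximate rank (Alon et al., 2013). We need a bound in terms of $T/k$, and derive one from the polynomial construction of DeVore (2007).

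Suppose a word shares a prefix of length exactly $u\in\{0,\dots,T\}$ with $w$. Its entry in $\mathbf 1_{S_t}$ is $\mathbf 1[u>a]$, where $a=t-1$. Put $L=\lceil\log_2(4T/k)\rceil\ge2$. It suffices to approximate the matrix $(\mathbf 1[u>a])_{a,u}$ entrywise, within $12L^{5/2}/\sqrt k$, by a matrix of rank at most $k$. If $k<8L$, the zero matrix works, so assume $k\ge8L$.

Let $a_l,u_l$ denote binary digits. Considering the highest digit at which $a$ and $u$ differ gives
$$\mathbf 1[u>a]=\mathbf 1\Big[\Big\lfloor\frac u{2^L}\Big\rfloor>\Big\lfloor\frac a{2^L}\Big\rfloor\Big]+\sum_{l=0}^{L-1}(1-a_l)\,u_l\,\mathbf 1\Big[\Big\lfloor\frac u{2^{l+1}}\Big\rfloor=\Big\lfloor\frac a{2^{l+1}}\Big\rfloor\Big].\tag{12}$$
The first matrix has at most $\lceil T/2^L\rceil\le k/2$ distinct rows. We keep it exactly.

Choose a power of two $b\ge2$ with $k/(8L)<b^2\le k/(2L)$. Then
$$T+1\le k2^{L-1}\le4L\,2^Lb^2\le b^{4L}.$$
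We can therefore assign to the integers $0,\dots,T$ distinct polynomials of degree less than $4L$ over the field with $b$ elements. The normalized indicators of their graphs are unit vectors in $\mathbb R^{b^2}$. Two distinct polynomials agree at fewer than $4L$ points, so the inner product of the corresponding vectors lies in $[0,4L/b]$.

Replace each equality indicator in (12) by the inner product of the two assigned vectors. Each of the $L$ summands now has rank at most $b^2$ and entrywise error at most $4L/b$. The total rank is at most $k/2+Lb^2\le k$, and the total error is at most
$$\frac{4L^2}b\le\frac{12L^{5/2}}{\sqrt k}.$$
Multiplication by $2\varepsilon$ gives (5). ∎

### C.3 Proof of Corollary 7

For the upper bound, take $m=\lceil(DG/(c\varepsilon))^{1/(\gamma-1/2)}\rceil$. Lemma 1 gives
$$\omega_m\eta_k/\varepsilon\le c\,\big(m/(k+1)\big)^\gamma.$$
Thus Theorem 3 applies, and the sum in (4) is $O_\gamma(m)$.

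For the lower bound, rescale so that $D=2$. For $1\le k\le T$,
$$\lceil\log_2(4T/k)\rceil^{5/2}=O_\gamma\big((T/k)^{\gamma-1/2}\big).$$
The approximation errors in Theorem 6 are therefore at most $C_\gamma\,\varepsilon\,T^{\gamma-1/2}(k+1)^{-\gamma}$ for some $C_\gamma\ge2$. This also holds for $k=0$, where the error is $2\varepsilon$, and for $k>T$, where it is zero. With
$$T=\big\lfloor\big(G/(C_\gamma\varepsilon)\big)^{1/(\gamma-1/2)}\big\rfloor,$$
the family satisfies Assumption 1 for the prescribed sequence and requires $T$ calls. ∎
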